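# DEPENDENCE OF THE WEAK LIMIT ON THE CONTROL PARAMETERS FOR GENERALIZED MIXED EQUILIBRIUM PROBLEMS, MONOTONE MAPPINGS AND PSEUDOCONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung's iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{r_n}F_{r_n}K_{r_n}x_n$ converges weakly to a common solution of three monotone problems in a Hilbert space. In this paper, we ask how that solution depends on the parameters, when $\sup\alpha_n<1$ and $\{r_n\}$ lies in a compact subset of $(0,\infty)$. If $|r_{n+1}-r_n|=O(1/n)$, then changing every parameter by at most $\delta$ moves the limit by $O(\sqrt\delta)$ times the initial distance to the solution set, uniformly over all problems. This order is attained at every constant choice of parameters. Among sequences with $|r_{n+1}-r_n|=o(n^{-1/2})$, stability uniform over all problems holds if and only if $\{r_n\}$ is slowly oscillating. For each fixed problem the limit is norm-continuous in the parameters, but this can fail when one of the resolvents is given its own parameter.

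*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J20, 47J25.

*Key words and phrases.* Generalized mixed equilibrium problem, continuous monotone mapping, continuous pseudocontractive mapping, resolvent, weak limit, Hölder stability, slow oscillation.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $B:C\to H$, the generalized mixed equilibrium problem asks for $x\in C$ with
$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.$$
We write $GMEP(\Theta,\varphi,B)$ for its solution set and put $VI(C,F)=GMEP(0,0,F)$. A mapping $F$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$, and $T$ is *pseudocontractive* if $I-T$ is monotone.

In 2015, Jung [8] considered continuous monotone $B,F$ and a continuous pseudocontractive $T:C\to C$ such that
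$$\Omega:=GMEP(\Theta,\varphi,B)\cap VI(C,F)\cap Fix(T)\ne\emptyset .$$
With the resolvents $K_r,F_r,T_r$ of the three problems, he formed the iteration
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{r_n}F_{r_n}K_{r_n}x_n .\tag{1.1}$$
Extending theorems of Takahashi and Toyoda [17] and of Tada and Takahashi [16], he proved that $x_n\rightharpoonup z=\lim P_\Omega x_n$ if $\{\alpha_n\}\subset[a,b]\subset(0,1)$ and $\liminf r_n>0$. This description of $z$ involves the whole orbit, and different parameters can select different points of $\Omega$. *How far can $z$ move when all the parameters are changed slightly?*

The classical stability results of Rockafellar [14] and of Eckstein and Bertsekas [5] concern summable errors; see also Ouyang [11]. Adding up the one-step errors in (1.1) bounds the displacement of $z$ by the $\ell^2$-norm of the change of parameters. That norm is infinite as soon as a constant parameter is changed.

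On the other hand, in 1975, Kobayashi [9] compared proximal sequences of one operator with different steps. His bound grows without limit when the steps stay away from zero. Comparisons valid for all time were obtained by Passty [12] for square-summable steps and by Güler [7] for subdifferentials; see the survey [13]. To our knowledge, no estimate for the displacement of the limit under a uniformly small change of parameters is known for general monotone problems, even for one resolvent.

In this paper, we give such an estimate, for $\sup\alpha_n<1$ and $0<\inf r_n\le\sup r_n<\infty$. Put
$$\omega(\delta)=\sup\{|r_n-r_m|:\ n\le m\le(1+\delta)n\}.$$
The condition $\omega(\delta)\to0$ as $\delta\to0$ is Schmidt's *slow oscillation* [15], familiar from Tauberian theory. Our results are as follows.

1. A change of size $\delta$ in all parameters moves $z$ by at most $M(\sqrt\delta+\omega(\delta))\,d(x_1,\Omega)$, where $M$ depends only on the parameter bounds. No regularity of $\{\alpha_n\}$ is needed (Theorem 3.1).
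2. The order $\sqrt\delta$ is attained at every constant choice of parameters (Theorem 4.1).
3. If $|r_{n+1}-r_n|=o(n^{-1/2})$, slow oscillation is also necessary for a modulus of continuity independent of the problem (Theorem 4.2).
4. For a fixed problem, $z$ is norm-continuous in the parameters (Theorem 3.3). This depends on a feature of (1.1) that is irrelevant to its convergence: the three resolvents share the parameter $r_n$. Without it, $z$ can jump (Theorem 4.3).

Two of our tools have familiar models. We compare polygonal interpolants, as in the error analysis of evolution equations [10], and we adapt the observation of Brézis and Lions [3] that proximal residuals decrease.

## 2. Preliminaries and lemmas

The bifunction is subject to the usual conditions:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
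- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

By *data* we mean $H,C,\Theta,\varphi,B,F,T$ as in Section 1 and a point $x_1\in C$, where (A1)–(A4) hold, $\varphi$ is convex and lower semicontinuous, and $\Omega\ne\emptyset$. For $u\in C$, put
$$A_1u=\{a:\ \Theta(u,y)+\langle Bu,y-u\rangle+\varphi(y)-\varphi(u)\ge\langle a,y-u\rangle,\ \forall y\in C\}.$$
Put also $A_2=F+N_C$ and $A_3=I-T+N_C$, where $N_C$ is the normal cone. These operators are monotone. The inequalities defining $K_r,F_r,T_r$ in [8] say precisely that these mappings are $(I+rA_i)^{-1}$ for $i=1,2,3$.

**Lemma 2.1** ([8, Lemmas 2.1, 2.4 and 2.5]; see also [4, 18]). *For $r>0$, the mappings $K_r,F_r,T_r$ are single-valued and defined on all of $H$. Their fixed point sets are $GMEP(\Theta,\varphi,B)$, $VI(C,F)$ and $Fix(T)$, respectively.*

By Minty's theorem the $A_i$ are therefore maximal monotone, and $\Omega$ is their set of common zeros. Standard facts about such operators are taken from [1].

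For $x\in H$ and $r>0$, set $y_0=x$ and
$$y_i=(I+rA_i)^{-1}y_{i-1},\qquad a_i=\frac{y_{i-1}-y_i}{r}\in A_iy_i,\qquad\sigma_i=a_1+\dots+a_i .$$
Write $S=\sigma_3$ and $e=\sum_i\|a_i\|^2$. Then $y_i=x-r\sigma_i$, and
$$2\sum_i\langle a_i,\sigma_i\rangle=\|S\|^2+e,\qquad\|\sigma_i\|^2\le i\,e.\tag{2.1}$$

**Lemma 2.2.** *For $p\in\Omega$,*
$$2\langle S,x-p\rangle\ge r(\|S\|^2+e).\tag{2.2}$$
*If primed letters refer to $(x',r')$ and $\bar r=(r+r')/2$, then*
$$2\langle S-S',x-x'\rangle\ge\frac54\bar r\,\|S-S'\|^2-\frac{12}{\bar r}(r-r')^2(e+e').\tag{2.3}$$

*Proof.* Adding the inequalities $\langle a_i,y_i-p\rangle\ge0$ gives (2.2).

For (2.3), let $D=\sum_i\|a_i-a_i'\|^2$. Add the inequalities $\langle a_i-a_i',y_i-y_i'\rangle\ge0$, and use
$$2(r\sigma_i-r'\sigma_i')=2\bar r(\sigma_i-\sigma_i')+(r-r')(\sigma_i+\sigma_i').$$
By (2.1), applied also to the differences,
$$2\langle S-S',x-x'\rangle\ge\bar r(\|S-S'\|^2+D)-|r-r'|\sqrt{12D(e+e')}.$$
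The subtracted term is at most $\bar rD/4+12(r-r')^2(e+e')/\bar r$, and $3D\ge\|S-S'\|^2$. □

Fix $0\le b<1$ and $0<c\le R$. A *run* is a sequence
$$x_{n+1}=x_n-h_nS_n,\qquad c\le r_n\le R,\quad(1-b)c\le h_n\le\tfrac98r_n,$$
where the index $n$ on $S$, $e$, $a_i$, $y_i$ refers to $(x_n,r_n)$. Iteration (1.1) has this form with $h_n=(1-\alpha_n)r_n$.

We write $d=d(x_1,\Omega)$. Unless stated otherwise, $M$ denotes positive constants that depend only on $b,c,R$ and may change from line to line.

**Lemma 2.3.** (i) *Along a run, $\|x_n-p\|$ is nonincreasing for each $p\in\Omega$, and $\sum e_n\le Md^2$. The run converges weakly to some $z\in\Omega$ with $\|z-P_\Omega x_1\|\le d$.*

(ii) *If two runs have the same $x_1$ and the same $\{h_n\}$, and $|r_n-r_n'|\le\varepsilon$ for all $n$, then $\|z-z'\|\le M\varepsilon d$.*

*Proof.* By (2.2) and (2.1),
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac58h_nr_ne_n .$$
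Hence $\sum e_n\le Md^2$, so $a_{i,n}\to0$ and $y_{i,n}-x_n\to0$. The graphs of the $A_i$ are sequentially weak–strong closed, so all weak cluster points lie in $\Omega$. Opial's lemma gives (i).

For (ii), inequality (2.3) yields
$$\|x_{n+1}-x_{n+1}'\|^2\le\|x_n-x_n'\|^2+M\varepsilon^2(e_n+e_n').$$
Sum over $n$ and use the weak lower semicontinuity of the norm. □

To a run we attach the times $t_n=h_1+\dots+h_{n-1}$ and the polygonal line $x(t)=x_n-(t-t_n)S_n$, $t_n\le t\le t_{n+1}$.

**Lemma 2.4.** *Consider a run with $h_n\le r_n$, and a second sequence*
$$\bar x_{k+1}=\bar x_k-\bar h_k\sum_i\bar a_{i,k},\qquad\bar a_{i,k}\in A_i\bar y_{i,k}.$$
*Put $\bar e_k=\sum_i\|\bar a_{i,k}\|^2$. Suppose that $0<\bar h_k\le\bar R$, $\sum\bar h_k=\infty$ and $\|\bar y_{i,k}-\bar x_k\|\le\bar R\sqrt{\bar e_k}$. Then the polygonal line $\bar x(t)$ of the second sequence satisfies*
$$\|x_n-\bar x(t_n)\|^2\le\|x_1-\bar x_1\|^2+M\sum_k\bar e_k,$$
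*where $M$ may also depend on $\bar R$.*

*Proof.* Work on an interval where both lines are affine. Omit the indices, put $\theta=t-t_n$, and let $\xi_i=\bar x(t)-\bar y_i$, so that $\|\xi_i\|\le M\sqrt{\bar e}$. We have
$$y_i-\bar y_i=x(t)-\bar x(t)+\theta S-r\sigma_i+\xi_i .$$
Monotonicity and (2.1) give
$$\begin{aligned}\frac d{dt}\|x(t)-\bar x(t)\|^2&\le2\sum_i\langle a_i-\bar a_i,\theta S-r\sigma_i+\xi_i\rangle\\&\le(2\theta-r)\|S\|^2-re+M(\sqrt{e\bar e}+\bar e)\\&\le(2\theta-r)\|S\|^2+M\bar e.\end{aligned}$$
The integral of $2\theta-r_n$ over $[t_n,t_{n+1}]$ is $h_n(h_n-r_n)\le0$. Integration finishes the proof. □

## 3. Iterative algorithms and their limits

The following notation is used from here on:

- $\mathcal P(b,c,R)$ is the set of sequences $\gamma=\{(\alpha_n,r_n)\}$ in $[0,b]\times[c,R]$;
- a *control* is an element of some $\mathcal P(b,c,R)$;
- $\|\gamma-\gamma'\|=\sup_n(|\alpha_n-\alpha_n'|+|r_n-r_n'|)$;
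- $z(\gamma)$ is the weak limit of (1.1), which exists by Lemma 2.3.

**Theorem 3.1.** *Let $\gamma,\gamma'\in\mathcal P(b,c,R)$ and $\delta>0$ satisfy $\|\gamma-\gamma'\|\le\delta$. Then, for all data,*
$$\|z(\gamma)-z(\gamma')\|\le M\big(\sqrt\delta+\omega(\delta)\big)\,d(x_1,\Omega),$$
*where $\omega$ is formed from the sequence $\{r_n\}$ of $\gamma$ and $M=M(b,c,R)$.*

*Proof.* Write $\omega=\omega(\delta)$ and $E=(\delta+\omega^2)d^2$. The left side is at most $2d$, so we may assume that $\delta+\omega\le\min\{1,c/20\}$. Note that $|h_n-h_n'|\le M\delta$. The argument has six steps.

**Step 1.** We pass to a common, slowly varying sequence of resolvent parameters. Put $n_0=\lceil1/\delta\rceil$ and $n_{k+1}=n_k+\lfloor\delta n_k\rfloor$. Let $\rho_n=r_n$ for $n\le n_0$ and for $n=n_k$, and interpolate linearly between the $n_k$. Then $\rho_n\in[c,R]$ and
$$|\rho_n-r_n|\le\omega,\qquad|\rho_{n+1}-\rho_n|\le\min\Big\{\omega,\frac{4\omega}{\delta n}\Big\}\quad(n\ge n_0).\tag{3.1}$$
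Also $h_n,h_n'\le\frac98\rho_n$. Replace both $r_n$ and $r_n'$ by $\rho_n$, keeping $h_n$ and $h_n'$. By Lemma 2.3(ii), each limit moves by at most $M(\delta+\omega)d$. It remains to compare the two new runs, which we call $\{x_n\}$ and $\{x_n'\}$, with limits $z$ and $z'$.

**Step 2.** We find $N\in[n_0,2n_0]$ such that
$$e_N+e_N'+\|x_N-x_N'\|^2\le M\delta d^2.\tag{3.2}$$
Lemma 2.3(i) provides an $N$ in this range with $e_N+e_N'\le M\delta d^2$. By (2.3), the step with parameters $(h_n,\rho_n)$ is a nonexpansive mapping. Hence
$$\|x_N-x_N'\|\le\sum_{n<N}|h_n-h_n'|\,\|S_n'\|\le M\delta\sqrt N\,d\le M\sqrt\delta\,d.$$

**Step 3.** With $q_n=\|S_n\|^2$ and $\Delta_n=S_{n+1}-S_n$, we show that
$$\sup_{n\ge N}\delta nq_n+\sum_{n\ge N}\delta n|q_{n+1}-q_n|+\sum_{n\ge N}\|\Delta_n\|^2\le ME.\tag{3.3}$$
Apply (2.3) to $(x_{n+1},\rho_{n+1})$ and $(x_n,\rho_n)$. Its left side equals $h_n(q_n-q_{n+1}+\|\Delta_n\|^2)$, and $\frac58(\rho_n+\rho_{n+1})-h_n\ge c/16$. By (3.1),
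$$\pi_n:=q_n-q_{n+1}+\varepsilon_n\ge\frac{\|\Delta_n\|^2}M,\qquad\varepsilon_n:=\frac{M\omega^2}{(\delta n)^2}(e_n+e_{n+1}).$$
Since $\delta n\ge1$, we have $\sum_{n\ge N}\delta n\varepsilon_n\le M\omega^2d^2$. Summation by parts and (3.2) give, for $P\ge N$,
$$\sum_{n=N}^P\delta n\pi_n+\delta Pq_{P+1}\le\delta Nq_N+\delta\sum_{n>N}q_n+\sum_{n\ge N}\delta n\varepsilon_n\le ME.$$
As $|q_{n+1}-q_n|\le\pi_n+\varepsilon_n$, this proves (3.3). The same estimate holds for the primed run.

**Step 4.** We compare the runs at equal times. Reset both clocks so that $t_N=t_N'=0$. For $t\in[t_n,t_{n+1})\cap[t_m',t_{m+1}')$, put
$$\theta=t-t_n,\qquad\theta'=t-t_m',\qquad k=\min\{n,m\}.$$
We have $|t_k-t_k'|\le M\delta k$ and $\delta k\ge1$, and the steps are bounded above and below. Therefore $|n-m|\le M\delta k$.

Define $\Phi(t)=\int_0^t(\theta-\theta')$. Then
$$2\Phi(t)=\sum_{j=N}^{n-1}h_j^2-\sum_{j=N}^{m-1}h_j'^2+\theta^2-\theta'^2 .$$
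Together with (3.1), this yields
$$|\rho_n-\rho_m|\le M\omega,\qquad|\Phi(t)|\le M\delta k.\tag{3.4}$$

**Step 5.** We estimate a corrected distance. Put $f=\|S_n-S_m'\|$ and
$$W=\tfrac12\theta(h_n-\theta)+\tfrac12\theta'(h_m'-\theta'),\qquad V=\|x(t)-x'(t)\|^2+Wf^2 .$$
Between consecutive nodes,
$$\frac d{dt}\|x(t)-x'(t)\|^2=-2\langle S_n-S_m',x_n-x_m'\rangle+(\theta+\theta')f^2+(\theta-\theta')(q_n-q_m'),$$
and $\dot W=\frac12(h_n+h_m')-\theta-\theta'$. Since $h_n+h_m'\le\frac98(\rho_n+\rho_m)$, inequalities (2.3) and (3.4) give
$$\dot V\le-\frac c8f^2+M\omega^2(e_n+e_m')+\dot\Phi\,(q_n-q_m').\tag{3.5}$$

At a node common to both runs, $W=0$, so $V$ is continuous there. Consider a node $t_{m+1}'\in(t_n,t_{n+1})$. The interval between it and the preceding node has length $l=\min\{\theta,h_m'\}$, and $W\le Ml$ at the node. If $f_-$ is the value of $f$ on that interval, the jump of $V$ is at most
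$$W\big(2f_-\|\Delta_m'\|+\|\Delta_m'\|^2\big)\le\frac c8\,lf_-^2+M\|\Delta_m'\|^2 .$$
The first term is cancelled by the integral of $-\frac c8f^2$ over that interval. Nodes of the unprimed run are treated in the same way. Thus (3.2), (3.3) and (3.5) imply
$$V(t)\le ME+\int_0^t\dot\Phi\,(q_n-q_m').$$

**Step 6.** We bound the remaining integral. For $t\in[t_P,t_{P+1})$, integration by parts gives
$$\int_0^t\dot\Phi\,q_n=\Phi(t)q_P-\sum_{j=N}^{P-1}\Phi(t_{j+1})(q_{j+1}-q_j).$$
By (3.3) and (3.4), its absolute value is at most $ME$. The same holds for the primed term. Hence $\|x(t)-x'(t)\|^2\le ME$ for all $t\ge0$. Since $x(t)-x'(t)\rightharpoonup z-z'$, the theorem follows. □

If $|r_{n+1}-r_n|\le L_0/n$, then $\omega(\delta)\le L_0\delta$. This gives the following result.

**Corollary 3.2.** *Let $\gamma,\gamma'\in\mathcal P(b,c,R)$, and suppose that $\gamma$ satisfies $|r_{n+1}-r_n|\le L_0/n$ for all $n$. Then, for all data,*
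$$\|z(\gamma)-z(\gamma')\|\le M(1+L_0)\,\|\gamma-\gamma'\|^{1/2}\,d(x_1,\Omega).$$

When the data are fixed, continuity needs no regularity of $\{r_n\}$.

**Theorem 3.3.** *For fixed data, $\gamma\mapsto z(\gamma)$ is continuous from $\mathcal P(b,c,R)$, with the product topology, to $H$, with the norm topology. In particular, the limits obtainable from $x_1$ with these controls form a norm-compact connected set.*

*Proof.* Let $\gamma^j\to\gamma$ termwise. Resolvents are jointly continuous in the parameter and the point, so $x_N^j\to x_N$ for each $N$. Apply Lemma 2.4 to the two runs from index $N$ on, taking the run of $\gamma$ as the second sequence. Passing to weak limits, we get
$$\|z(\gamma^j)-z(\gamma)\|^2\le\|x_N^j-x_N\|^2+M\sum_{k\ge N}e_k .$$
Let $j\to\infty$ and then $N\to\infty$. Finally, $\mathcal P(b,c,R)$ is compact and connected. □

## 4. Sharpness of the results

For a control $\gamma$, let
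$$\Lambda_\gamma(\delta)=\sup\frac{\|z(\gamma)-z(\gamma')\|}{d(x_1,\Omega)},$$
the supremum being taken over all data with $x_1\notin\Omega$ and all controls $\gamma'$ with $\|\gamma-\gamma'\|\le\delta$. For small $\delta$, these controls lie in one set $\mathcal P(b,c,R)$. Theorem 3.1 then gives $\Lambda_\gamma(\delta)\le M(\sqrt\delta+\omega(\delta))$.

All examples below have $\Theta=0$ and $\varphi=0$. For a finite measure $\mu$ on $\mathbb R$, let $H_0=L^2(\mu;\mathbb C)$, with the real inner product $\operatorname{Re}\int u\overline{u'}\,d\mu$. For $0<v<1$, put $\psi(\xi)=\sin(v\xi)$ and $Lu=-\mathrm i\psi u$. The operator $L$ is bounded and skew. Its resolvent and its relaxed step are the multiplications by
$$J_r=\frac1{1-\mathrm ir\psi},\qquad g_{h,r}=1+\mathrm ih\psi J_r .$$
Both have modulus at most $1$ when $h\le r$. Taylor's formula gives
$$\Big|g_{h,r}-\exp\big(\mathrm ihv\xi-\tfrac12h(2r-h)v^2\xi^2\big)\Big|\le M|v\xi|^3,\quad\forall\xi\in\mathbb R.$$
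Hence, with $\kappa_n=\sum_{k<n}h_k(2r_k-h_k)$,
$$\Big|\prod_{k<n}g_{h_k,r_k}-\exp\big(\mathrm ivt_n\xi-\tfrac12v^2\kappa_n\xi^2\big)\Big|\le Mn|v\xi|^3.\tag{4.1}$$

**Theorem 4.1.** *For every constant control $\gamma=(\alpha,r)$, there is $M=M(\alpha,r)$ such that*
$$M^{-1}\sqrt\delta\le\Lambda_\gamma(\delta)\le M\sqrt\delta$$
*for all small $\delta$. The lower bound is realized with a constant control $(\alpha',r)$, a Lipschitz mapping $B$, $F=0$ and $T=I$.*

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, we let two runs travel for about $1/\delta$ steps of length about $\sqrt\delta$, until they are half a step apart. We then stop them, after deflecting only one.

Put
$$\lambda=1-\alpha,\quad h=\lambda r,\quad N=\lceil1/\delta\rceil,\quad v=N^{-1/2},\quad\alpha'=\alpha+\frac\lambda{2N}.$$
Then $h'=h-h/(2N)$. Write $g=g_{h,r}$ and $\tilde g=g_{h',r}$. For a constant $K$ to be chosen, and $N$ so large that $Kv\le1$, take
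$$d\mu=e^{-\xi^2}\Big(1+\frac{Kv}{\xi^2+v^2}\Big)d\xi .$$
The mass of $\mu$ is at most $\sqrt\pi+K\pi$. Its absolute moments of each order $\ge2$ are bounded independently of $K$ and $N$. Define
$$q=g^N,\qquad\nu=\|Lq\|,\qquad\tau=-Lq/\nu,\qquad s(u)=\langle u,\tau\rangle/\nu .$$
Then $s(q)=0$. By (4.1), $|q|\ge1/M$ on $[-1,1]$ for large $N$. Thus $v/M\le\nu\le Mv$ and $\|L\tau\|\le Mv$.

**Step 1.** We choose $K$ and an integer $k_0\ge(1+r)/h$, independent of $N$, such that for large $N$,
$$s(J_rg^n)\le-1\quad\text{and}\quad s(J_r\tilde g^n)\le-1\qquad(0\le n\le N-k_0).\tag{4.2}$$
Let $u$ be either of these two vectors. By (4.1),
$$\nu^2s(u)=\operatorname{Re}\int(-\mathrm i)\psi u\bar q\,d\mu=-v(I_1+KvI_2)+O(v^2),$$
with an error constant independent of $K,k_0,n$. Here
$$I_1=\int\xi\sin(X\xi)e^{-Y\xi^2}d\xi,\qquad I_2=\int\frac{\xi\sin(X\xi)}{\xi^2+v^2}e^{-Y\xi^2}d\xi .$$
The number $X$ is $v(Nh-nh)$ or $v(Nh-nh')$, so $k_0hv\le X\le h/v$, and $1\le Y\le1+r^2$.

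Let $\varrho(x)=(4\pi Y)^{-1/2}e^{-x^2/(4Y)}$. Using $\xi/(\xi^2+v^2)=\int_0^\infty e^{-vx}\sin(x\xi)\,dx$, we obtain
$$I_1=\frac{\pi X}{Y}\varrho(X),\qquad I_2=\pi\int_0^\infty e^{-vx}\big(\varrho(x-X)-\varrho(x+X)\big)dx .$$
Both are nonnegative. If $X\le1$, then $I_1\ge k_0hv/M$. If $X\ge1$, integration over $[X,X+1]$ alone gives $I_2\ge1/M$. Consequently,
$$\nu^2s(u)\le\big(M-\min\{k_0h,K\}/M\big)v^2,$$
and (4.2) holds when $K$ and $k_0$ are large. From now on, $O$-constants may depend on everything except $N$.

**Step 2.** With $s_0=-k_0h$ and $s_0'=-(k_0+\frac12)h$, we show that, in $H_0$,
$$g^{N-k_0}=q+\nu s_0\tau+O(v^2),\qquad\tilde g^{N-k_0}=q+\nu s_0'\tau+O(v^2).\tag{4.3}$$
For small $|\psi|$, we have $\log g_{h,r}=\mathrm ih\psi+O(\psi^2)$ and $\partial_h\log g_{h,r}=\mathrm i\psi+O(\psi^2)$. Since $N(h'-h)=-h/2$, it follows that
$$\tilde g^{N-k_0}=q(1+\mathrm is_0'\psi)+O(\psi^2+v^2|\psi|).$$
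This pointwise bound is trivial when $|\psi|$ is not small. As $\mathrm i\psi q=\nu\tau$, the second formula in (4.3) follows. The first is proved in the same way.

**Step 3.** We construct a planar model. Let $\chi\ge0$ be a $C^2$ function with support in $(-1,0)$ and $|\chi''|\le1$. On $Q=\mathbb R\times[0,1]$, set
$$G(s,\eta)=\big((s+1)_++\eta\chi'(s),\,-\chi(s)\big).$$
This is $(\partial_s\Psi,-\partial_\eta\Psi)$ for $\Psi=\frac12(s+1)_+^2+\eta\chi(s)$, which is convex in $s$ and affine in $\eta$. So $G$ is monotone.

Let $\hat J$ be the resolvent of $G-(1,0)+N_Q$ with parameter $r$. Let $\zeta_k$ and $\zeta_k'$ be the orbits of $(s_0,0)$ and $(s_0',0)$ under $(1-\lambda)I+\lambda\hat J$.

If $\chi=0$, then $\hat J(s,0)=(j(s),0)$ with $j(s)=\min\{s+r,\,s/(1+r)\}$. The orbits are then $(s_k,0)$ and $(s_k',0)$, where $s_k$ and $s_k'$ increase to $0$. Since $s_1'=s_0'+h$ and $j$ is strictly increasing, $s_k'<s_k<s_{k+1}'$ for all $k$.

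Fix $k_1$ with $j(s_{k_1}')>-1$. Choose $\chi$ with support in $(j(s_{k_1}'),j(s_{k_1+1}'))$ and with $\chi(j(s_{k_1}))>0$. For this $\chi$, we still have $\zeta_k'=(s_k',0)$ for all $k$, and $\zeta_k=(s_k,0)$ for $k\le k_1$.

The point $(\tilde s,\tilde\eta)=\hat J\zeta_{k_1}$ satisfies $\tilde\eta=\min\{1,r\chi(\tilde s)\}$. If $\tilde\eta$ were $0$, then $\tilde s=j(s_{k_1})$ and $\chi(\tilde s)=0$, a contradiction. So the second coordinate $\eta_*$ of $\zeta_{k_1+1}$ is positive. Neither $\chi$ nor $\eta_*$ depends on $N$.

**Step 4.** We define the data. Take $H=H_0\times\mathbb R$, $C=H_0\times[0,\nu]$, $F=0$, $T=I$, $x_1=(1,0)$ and
$$B(u,w)=(Lu+\nu G_1\tau,\ \nu G_2),\qquad(G_1,G_2)=G(s(u),w/\nu).$$
The mapping $B$ is monotone and Lipschitz, and $B(q,0)=0$. Thus $(q,0)\in\Omega$ and $d=O(1)$. The resolvents $F_r$ and $T_r$ are the identity on $C$. Since $G_2\le0$, the coordinate $w$ never decreases along a run.

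By (4.2), after $N-k_0$ steps the two runs are at $(g^{N-k_0},0)$ and $(\tilde g^{N-k_0},0)$. Put $\iota(s,\eta)=(q+\nu s\tau,\nu\eta)$. If $\hat J\zeta=(\tilde s,\tilde\eta)$, direct substitution gives
$$\iota\hat J\zeta=K_r\big(\iota\zeta+(r\nu\tilde sL\tau,0)\big).$$
Hence $K_r\iota\zeta=\iota\hat J\zeta+O(v^2)$ for each fixed $\zeta$. By (4.3), nonexpansiveness and $\alpha'-\alpha=O(v^2)$, after any fixed number $k$ of further steps the runs are at $\iota\zeta_k+O(v^2)$ and $\iota\zeta_k'+O(v^2)$.

It follows that the last coordinate of $z(\gamma)$ is at least $\nu\eta_*-O(v^2)$. Now fix $k$ with $|s_k'|\le\eta_*/2$. Distances to $(q,0)$ do not increase, so
$$\|z(\gamma')-(q,0)\|\le\nu\eta_*/2+O(v^2).$$
For large $N$, the limits are therefore at least $\nu\eta_*/3$ apart. Since $\nu\ge\sqrt\delta/M$ and $d=O(1)$, the proof is complete. □

**Theorem 4.2.** *Let $\gamma$ be a control with $|r_{n+1}-r_n|=o(n^{-1/2})$. Then $\Lambda_\gamma(\delta)\to0$ as $\delta\to0$ if and only if $\{r_n\}$ is slowly oscillating.*

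*Proof.* Sufficiency follows from Theorem 3.1. Suppose that $\{r_n\}$ is not slowly oscillating. Then there are $\varepsilon_0>0$ and a sequence of pairs $N<N'$ with
$$N\to\infty,\qquad N'/N\to1,\qquad|r_N-r_{N'}|\ge\varepsilon_0 .$$
All limits below are taken along this sequence.

**Step 1.** We define $\gamma'$ and the data. Keep $\{r_n\}$, and choose $\alpha_n'$ so that $h_n'=(t_N/t_{N'})h_n$. Then $\|\gamma-\gamma'\|\to0$ and $t_{N'}'=t_N=:t_*$. By hypothesis, we can choose $v$ with
$$v\sqrt N\to0,\qquad vN\to\infty,\qquad v^{-1}\sup_{n\ge N/2}|r_{n+1}-r_n|\to0 .$$
Let $\mu$ be the standard Gaussian measure and $\tau=e^{\mathrm ivt_*\xi}$. Put $\varepsilon=\sqrt{\eta v}$, where $\eta>0$ is a small constant to be fixed. In $H=H_0\times\mathbb R^2$, take $C=\{(u,w,\beta):\beta\ge0\}$, $x_1=(1,0,0)$ and
$$\begin{aligned}B(u,w,\beta)&=(Lu,0,0),\\F(u,w,\beta)&=\varepsilon\big(\beta\tau,\ -\beta,\ \tfrac12+w-\langle u,\tau\rangle\big),\\T(u,w,\beta)&=(u,w,0).\end{aligned}$$
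The linear parts of $B$ and $F$ are skew, and $T$ is nonexpansive. Also $0\in\Omega$, so $d\le1$.

With $\lambda_n=1-\alpha_n$, iteration (1.1) reads
$$\begin{gathered}u_{n+1}=g_{h_n,r_n}u_n-h_n\varepsilon\tilde\beta_n\tau,\qquad w_{n+1}=w_n+h_n\varepsilon\tilde\beta_n,\\\beta_{n+1}=(1-\lambda_n)\beta_n+\frac{\lambda_n\tilde\beta_n}{1+r_n},\end{gathered}$$
where
$$\tilde\beta_n=(\beta_n+r_n\varepsilon\ell_n)_+,\qquad\ell_n=\langle J_{r_n}u_n,\tau\rangle-w_n-\tfrac12-2r_n\varepsilon\tilde\beta_n .$$
The sequence $w_n$ increases to the coordinate $w_\infty\le1$ of $z(\gamma)$. Let $u_n^0=\prod_{k<n}g_{h_k,r_k}$ and $\ell_n^0=\langle J_{r_n}u_n^0,\tau\rangle-\frac12$. By induction, $\|u_n-u_n^0\|\le w_n$. Hence
$$\ell_n^0-Mw_\infty\le\ell_n\le\ell_n^0.\tag{4.4}$$

**Step 2.** Put $\Gamma(s)=e^{-s^2/2}-\frac12$ and $\Gamma_n=\Gamma(v(t_n-t_*))$. We show that $\ell_n^0-\Gamma_n\to0$ uniformly in $n$. By (4.1),
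$$\ell_n^0+\frac12=(1+v^2\kappa_n)^{-1/2}\exp\Big(-\frac{v^2(t_n-t_*)^2}{2(1+v^2\kappa_n)}\Big)+O(v+nv^3),$$
and $\kappa_n$ is comparable to $n-1$. There are three ranges.

- For $n\le2N'$, we have $v^2\kappa_n\to0$, which gives the claim.
- For $2N'<n\le v^{-5/2}$, the exponent is at most $-\min\{v^2n^2,n\}/M\to-\infty$.
- For larger $n$, we have $\|u_n^0\|\le\|u^0_{\lfloor v^{-5/2}\rfloor}\|\to0$ by (4.1).

In the last two ranges, both $\ell_n^0$ and $\Gamma_n$ tend uniformly to $-\frac12$.

**Step 3.** We compute $w_\infty$. For fixed $\ell$, the mapping
$$\beta\mapsto(1-\lambda_n)\beta+\frac{\lambda_n(\beta+r_n\varepsilon\ell)_+}{1+r_n}$$
has Lipschitz constant at most $1-1/M$ and fixed point $\varepsilon\ell_+$. Moreover, $\beta_1=0=(\Gamma_1)_+$ for large $N$, and $|\Gamma_{n+1}-\Gamma_n|\le Mv$. So (4.4) and Step 2 give, uniformly in $n$,
$$|\beta_n-\varepsilon(\Gamma_n)_+|+|\tilde\beta_n-\varepsilon(1+r_n)(\Gamma_n)_+|\le\varepsilon\big(Mw_\infty+o(1)\big).$$

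Outside the window $|v(t_n-t_*)|\le2$, we have $\ell_n\le\ell_n^0<0$. Thus $\tilde\beta_n=0$ before the window. After it, $\tilde\beta_n\le\beta_n$, and $\beta_n$ decays geometrically, so these indices contribute $O(\varepsilon^2)=o(1)$ to $w_\infty$. Inside the window, $|n-N|\le M/v$, and hence $r_n=r_N+o(1)$.

Summing $h_n\varepsilon\tilde\beta_n$ as a Riemann sum, we obtain
$$w_\infty=\eta(1+r_N)I_0+O(\eta w_\infty)+o(1),\qquad I_0=\int\Gamma_+>0 .$$
The $O$-constant depends only on the parameter bounds. For small $\eta$, the error is therefore $O(\eta^2)+o(1)$.

The same computation applies to $\gamma'$, with $r_{N'}$ in place of $r_N$. Hence
$$\|z(\gamma)-z(\gamma')\|\ge\eta I_0\varepsilon_0-M\eta^2-o(1).$$
For a fixed small $\eta$, this stays away from zero. Thus $\Lambda_\gamma(\delta)\not\to0$. □

For example, $r_n=2+\sin(\log n)$ gives $\Lambda_\gamma(\delta)=O(\sqrt\delta)$, while for $r_n=2+\sin(\log^2n)$ the function $\Lambda_\gamma$ does not tend to zero. Both statements hold for every $\{\alpha_n\}\subset[0,b]$.

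Finally, we give $F$ its own parameter $\rho$. This amounts to replacing $F$ by $(\rho/r)F$, so it affects neither $\Omega$ nor weak convergence. Step 1 below follows the idea of Genel and Lindenstrauss [6] and uses the Gaussian curve of Bauschke and Tung [2].

**Theorem 4.3.** *Let $0\le\alpha<1$ and $r>0$. There are data with $C=H$, Lipschitz mappings $B,F$ and a nonexpansive $T$, for which the weak limit $z_\rho$ of*
$$x_{n+1}=\alpha x_n+(1-\alpha)T_rF_\rho K_rx_n$$
*satisfies $\|z_\rho-z_r\|\ge\frac13$ for every $\rho\in[r/2,2r]$ with $\rho\ne r$.*

*Proof.* **Step 1.** We construct an operator whose runs separate. Let $\mu$ be the standard Gaussian measure and $\phi(s)=e^{\mathrm is\xi}\in H_0$, so that $\langle\phi(s),\phi(s')\rangle=e^{-(s-s')^2/2}$. Put $p_k=\phi(k^{1/3})$.

By concavity of the cube root, the mapping $p_k\mapsto p_{k+1}$, $0\mapsto0$ is nonexpansive. Kirszbraun's theorem extends it to a nonexpansive $U:H_0\to H_0$. Then $A=I-U$ is monotone and Lipschitz, $A0=0$, $p_{k+1}=p_k-Ap_k$ and $\sum\|Ap_k\|^2<\infty$.

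Define
$$u_1^\rho=p_N,\qquad u_{n+1}^\rho=\alpha u_n^\rho+(1-\alpha)(I+\rho A)^{-1}u_n^\rho .$$
Apply Lemma 2.4 with $A_1=A$, $A_2=A_3=0$, $\bar h_k=1$ and $\bar y_{i,k}=\bar x_k=p_{N+k-1}$. For a fixed large $N$, it gives
$$\|u_n^\rho-\bar x((n-1)(1-\alpha)\rho)\|\le\tfrac18$$
for all $n$ and all $\rho\in[r/2,2r]$. Also $\bar x(t)-\phi((N+t)^{1/3})\to0$ as $t\to\infty$. Hence, for $\rho\ne r$,
$$\liminf_{n\to\infty}\|u_n^\rho-u_n^r\|\ge\sqrt2-\tfrac14>1.\tag{4.5}$$

**Step 2.** We make the limit record this separation. In $H=H_0\times H_0\times\mathbb R$, let $D=\{(u,u',w):\|u-u'\|\le w\}$. Take $x_1=(p_N,p_N,0)$ and
$$B(u,u',w)=(Au,0,0),\qquad F(u,u',w)=(0,Au',0),\qquad T=P_D .$$
Then $0\in\Omega$ and $T_r=(I+rP_D)/(1+r)$. If $\rho=r$, then $x_n=(u_n^r,u_n^r,0)$, so the last coordinate of $z_r$ is $0$.

Let $\rho\ne r$ and write $x_n=(u_n,u_n',w_n)$. Each vector $P_Dx-x$ lies in the dual cone of $D$, so it has the form $(-\zeta,\zeta,t)$ with $\|\zeta\|\le t$. Therefore $w_n$ increases to the last coordinate $w_\infty$ of $z_\rho$. By induction,
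$$\|u_n-u_n^r\|\le w_n,\qquad\|u_n'-u_n^\rho\|\le w_n .$$
Lemma 2.3(i) gives $d(x_n,D)\to0$, whence $\limsup\|u_n-u_n'\|\le w_\infty$. Now (4.5) yields $3w_\infty>1$. □

**Remark 4.4.** 1) Lemmas 2.2–2.4 and Section 3 use only that $A_1,A_2,A_3$ are maximal monotone and have a common zero. They therefore cover the special cases listed in [8]. With two operators equal to zero, they also cover the proximal point algorithm and its under-relaxations, for parameters in $\mathcal P(b,c,R)$.

2) We have assumed that $\{r_n\}$ is bounded, which the convergence theorem of [8] does not require. Theorem 4.2 does not decide the case of sequences that neither oscillate slowly nor satisfy $|r_{n+1}-r_n|=o(n^{-1/2})$. The examples are infinite-dimensional, and we do not determine the best exponent in a fixed finite dimension.
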